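# A Short Proof of Uniqueness for Inverse-Weighted Survival Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inverse-weighted survival game, a failure model and a censoring model are trained together, each supplying the weights in the other's loss. One might fear that two wrong models could compensate for each other and halt training. Han et al. (2021) ruled this out for the discrete multi-player Brier score game, whose only stationary point is the pair of true distributions. Their proof solves a quadratic system by computer algebra and then excludes a spurious root. We give a proof in which no system is solved. Both players' gradients contain the same ratio, and comparing this ratio with 1 forces both models to be correct. The argument also gives uniqueness for summed games and for the Bernoulli log likelihood.

## 1 Introduction

Survival models predict the time until an event from data in which some event times are censored. They are often judged by the Brier score (BS) or the Bernoulli log likelihood (BLL). Under censoring, these criteria are computed by inverse probability of censoring weighting (IPCW) [Graf et al., 1999; Gerds and Schumacher, 2006].

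The weights come from the censoring distribution, which must itself be learned. Han et al. [2021] therefore train a failure model and a censoring model as players in a game. It follows directly from the construction that the true distributions are a stationary point. Their main theorem, Proposition 2 of their paper, is the converse for discrete multi-player BS games: no other stationary point exists.

Their proof, the only one we know of, is an induction over time. The first timestep is solved by hand. Each later timestep leads to two quadratic equations, for which *Mathematica* returns two solutions. A further symbolic computation shows that the unwanted solution is not a probability distribution.

We keep the induction and replace the algebra by one comparison. Consider the true probability that neither failure nor censoring occurs by time $t$, divided by the same probability under the models. At a stationary point, if this ratio is at least 1, then neither model underestimates survival, so the ratio is at most 1. The reverse implication holds too, and equality makes both models correct. This proves the full theorem with no separate base case and no second root.

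## 2 Notation and background on IPCW

**Notation.** The failure time $T$ and censoring time $C$ take values in $\{1,\dots,K\}$. Their probabilities are $\theta^\star_{Tt}=P(T=t)$ and $\theta^\star_{Ct}=P(C=t)$, and their CDFs are $F^\star$ and $G^\star$. A bar denotes one minus a CDF, and all CDFs vanish at time $0$. The data are $U=\min(T,C)$ and $\Delta=\mathbb 1[T\le C]$.

**Models.** As in the theorem of Han et al., the models are marginal and categorical. The free parameters are $\theta_{Tt}$ and $\theta_{Ct}$ for $t<K$, and the model CDFs are
$$F(t)=\sum_{s\le t}\theta_{Ts},\qquad G(t)=\sum_{s\le t}\theta_{Cs}.$$
The remaining mass lies at $K$. The state $\theta$ ranges over all pairs of distributions for which the inverse weights exist, that is, $\overline F(t)>0$ and $\overline G(t)>0$ for $t<K$.

**Assumptions.** The times $T$ and $C$ are independent, so
$$
\begin{aligned}
P(U=s,\Delta=1)&=\theta^\star_{Ts}\,\overline G{}^\star(s-1),\\
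P(U=s,\Delta=0)&=\theta^\star_{Cs}\,\overline F{}^\star(s),\\
P(U>t)&=\overline F{}^\star(t)\,\overline G{}^\star(t).
\end{aligned}\tag{1}
$$
The first two lines differ because ties count as failures.

**IPCW losses.** A loss $L$ is *proper* if the true distribution minimizes it. Its IPCW form $L_I$ divides each observed outcome's contribution by the probability of observing that outcome. When these probabilities are positive and correct, the original losses are recovered:
$$L_I(F;G^\star)=L(F),\qquad L_I(G;F^\star)=L(G).\tag{2}$$

## 3 Stationary Points of Survival Games

### 3.1 Definition of the games

The failure player's loss is $L_I(F;G)$ and the censor player's is $L_I(G;F)$. A state is *stationary* if each player's loss has zero gradient in that player's own parameters. For BS at a time $t\in\{1,\dots,K-1\}$, the losses are
$$
\begin{aligned}
\ell_F^t&=\mathbb E\left[\frac{\overline F(t)^2\,\Delta\,\mathbb 1[U\le t]}{\overline G(U-1)}+\frac{F(t)^2\,\mathbb 1[U>t]}{\overline G(t)}\right],\\[4pt]
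\ell_G^t&=\mathbb E\left[\frac{\overline G(t)^2\,(1-\Delta)\,\mathbb 1[U\le t]}{\overline F(U)}+\frac{G(t)^2\,\mathbb 1[U>t]}{\overline F(t)}\right].
\end{aligned}\tag{3}
$$

**Multiple timesteps.** The *multi-player game* has two players for each $t<K$. One controls $\theta_{Tt}$ with loss $\ell_F^t$, and the other controls $\theta_{Ct}$ with loss $\ell_G^t$. The *summed game* has two players in all, who control the vectors $\theta_T$ and $\theta_C$ with losses $\sum_{t<K}\ell_F^t$ and $\sum_{t<K}\ell_G^t$.

### 3.2 The data distributions are stationary

The first result applies to any model class, discrete or continuous.

**Proposition 1** [Han et al., 2021]. *Let $L$ be proper and let (2) hold. Suppose the models equal $(F^\star,G^\star)$ at an interior parameter $\theta^\star$ where the losses are differentiable. Then $\theta^\star$ is stationary.*

Appendix A recalls their short argument for completeness. Our proof of uniqueness does not use it.

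### 3.3 Uniqueness for multi-player Brier games

We now state the main theorem.

**Proposition 2** [Han et al., 2021]. *Suppose $\theta^\star_{Tt}>0$ and $\theta^\star_{Ct}>0$ for $t=1,\dots,K$. A state $\theta$ is stationary for the multi-player BS game if and only if $\theta=\theta^\star$.*

Appendix B contains the new proof. Its key quantity is the ratio
$$r_t=\frac{\overline F{}^\star(t)}{\overline F(t)}\cdot\frac{\overline G{}^\star(t)}{\overline G(t)}.\tag{4}$$
If a stationary state is correct before time $t$, the two players' equations give, one after the other,
$$r_t\ge1\ \Longrightarrow\ F(t)\le F^\star(t)\ \Longrightarrow\ G(t)\le G^\star(t).$$
Both factors in (4) are then at most 1, so both equal 1. The case $r_t\le1$ is the mirror image.

### 3.4 Uniqueness for summed games and other losses

The experiments of Han et al. use summed BS and BLL games, which their uniqueness theorem does not address. These games turn out to have the same stationarity equations.

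In (3), replace the penalties $(1-p)^2$ and $p^2$, where $p$ is $F(t)$ or $G(t)$, by functions $L_1(p)$ and $L_0(p)$ satisfying
$$L_1'(p)=-(1-p)\,w(p),\qquad L_0'(p)=p\,w(p),\qquad w(p)>0\quad\text{for }0<p<1.\tag{5}$$
This is the familiar weight-function form of a proper binary loss [Shuford et al., 1966; Gneiting and Raftery, 2007]. BS has $w=2$, and negative BLL has $w(p)=1/(p(1-p))$.

**Proposition 3.** *Under the assumptions of Proposition 2 and for any loss satisfying (5), $\theta^\star$ is the only stationary point with full support, in both the multi-player game and the summed game.*

Appendix C gives the reduction.

## 4 Related Work

**Survival games.** The games and Propositions 1 and 2 are due to Han et al. [2021]. We also take from them the induction over time and the cancellation of weights at earlier timesteps. What we add is the common factor $r_t$ and the comparison that replaces their explicit solution.

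**Self-consistency and coupled estimators.** Efron [1967] showed by induction that his self-consistency equation determines the Kaplan–Meier estimator. Satten and Datta [2001] obtained that estimator from coupled inverse-weighted estimators of the failure and censoring distributions. Strawderman and Baer [2023] connect these results through Volterra equations, allowing ties. Our stationarity equations (7) become coupled equations of this classical kind when $r_t=1$. In Strawderman and Baer's analysis, the sample version of $r_t=1$ is the definition of the censoring estimator. In the game it has to be proved.

**Proper losses under censoring.** Yanagisawa [2023], Alberge et al. [2025] and Jonkers et al. [2026] construct proper losses for censored data, and Alberge et al. also train event and censoring models in alternation. Their properness results assume correct weights. Here the question is whether a stationary point can have incorrect ones.

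## 5 Discussion

Two wrong models cannot balance each other because, at the first timestep with an error, stationarity would make them err in the same direction. That direction is incompatible with the value of $r_t$ that produced it.

Like the original theorem, our results concern population losses and marginal categorical models. They do not establish convergence of gradient descent, and they do not exclude stationary points introduced by a neural network parameterization.

## A Proof of Proposition 1

**Proposition.** *Let $L$ be proper and let (2) hold. Suppose the models equal $(F^\star,G^\star)$ at an interior parameter $\theta^\star$ where the losses are differentiable. Then $\theta^\star$ is stationary.*

*Proof.* By (2), a player facing a correct opponent has loss $L$. Since $L$ is proper, that player's true parameter is an interior minimizer, so the gradient vanishes there. ∎

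## B Proof of Proposition 2

**Proposition.** *Suppose $\theta^\star_{Tt}>0$ and $\theta^\star_{Ct}>0$ for $t=1,\dots,K$. A state $\theta$ is stationary for the multi-player BS game if and only if $\theta=\theta^\star$.*

*Proof.*

### B.1 Stationarity equations

By (1), the coefficients of $\overline F(t)^2$ and $\overline G(t)^2$ in (3) are
$$A_t=\sum_{s\le t}\theta^\star_{Ts}\,\frac{\overline G{}^\star(s-1)}{\overline G(s-1)},\qquad B_t=\sum_{s\le t}\theta^\star_{Cs}\,\frac{\overline F{}^\star(s)}{\overline F(s)}.$$
Here $A_t$ does not depend on $\theta_T$, and $B_t$ does not depend on $\theta_C$. Differentiate (3), and then substitute $P(U>t)=r_t\,\overline F(t)\,\overline G(t)$ from (1) and (4):
$$
\begin{aligned}
\frac{\partial\ell_F^t}{\partial\theta_{Tt}}&=-2\overline F(t)A_t+2F(t)\frac{P(U>t)}{\overline G(t)}=2\overline F(t)\,\big(r_tF(t)-A_t\big),\\[4pt]
\frac{\partial\ell_G^t}{\partial\theta_{Ct}}&=-2\overline G(t)B_t+2G(t)\frac{P(U>t)}{\overline F(t)}=2\overline G(t)\,\big(r_tG(t)-B_t\big).
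\end{aligned}\tag{6}
$$
So $\theta$ is stationary exactly when
$$r_tF(t)=A_t\quad\text{and}\quad r_tG(t)=B_t\qquad\text{for }t=1,\dots,K-1.\tag{7}$$
The state $\theta^\star$ satisfies (7), since there $r_t=1$, $A_t=F^\star(t)$ and $B_t=G^\star(t)$.

### B.2 Induction step

Let $\theta$ satisfy (7). Fix $1\le t<K$ and suppose that $F=F^\star$ and $G=G^\star$ at times $0,\dots,t-1$, which is automatic for $t=1$. Every ratio in the sums $A_t$ and $B_t$ then equals 1, except possibly the last one in $B_t$. Thus (7) reads
$$r_tF(t)=F^\star(t),\qquad r_tG(t)=G^\star(t-1)+\theta^\star_{Ct}\,\frac{\overline F{}^\star(t)}{\overline F(t)}.$$

Suppose $r_t\ge1$. The first equation gives $F(t)\le F^\star(t)$, that is, $\overline F{}^\star(t)/\overline F(t)\le1$. The second then gives $G(t)\le r_tG(t)\le G^\star(t)$, that is, $\overline G{}^\star(t)/\overline G(t)\le1$. These two positive ratios have product $r_t\ge1$, so both equal 1.

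If $r_t\le1$, the same argument applies with every inequality reversed. In either case $F(t)=F^\star(t)$ and $G(t)=G^\star(t)$. By induction, $\theta=\theta^\star$. ∎

## C Proof of Proposition 3

**Proposition.** *Under the assumptions of Proposition 2 and for any loss satisfying (5), $\theta^\star$ is the only stationary point with full support, in both the multi-player game and the summed game.*

*Proof.* Full support gives $0<F(t),G(t)<1$ for $1\le t<K$. By (5), the factor 2 in the two lines of (6) becomes $w(F(t))$ and $w(G(t))$ respectively. These are positive, so the multi-player game is again stationary exactly when (7) holds.

For the summed game, put $D_t=\partial\ell_F^t/\partial\theta_{Tt}$. The loss $\ell_F^t$ depends on $\theta_T$ only through $F(t)=\sum_{s\le t}\theta_{Ts}$, so
$$\frac{\partial}{\partial\theta_{Ts}}\sum_{t<K}\ell_F^t=\sum_{t=s}^{K-1}D_t .$$
All these tail sums vanish if and only if every $D_t$ does, and the same holds for the censor player. The summed game is therefore also stationary exactly when (7) holds. By Appendix B, this means $\theta=\theta^\star$. ∎
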